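# Approximation Schemes for Two-State Contextual Budget Bandit with Large Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

Contextual Budget Bandit models a food rescue platform that fixes a notification budget for each region and then chooses whom to notify as rescues arrive. The existing index policy can lose a constant factor, and the existing budget search ranges over exponentially many candidates. We show that the optimum over all budgets and policies can be approximated arbitrarily well once the average budget $B$ is large.

Under food rescue dynamics, notifications tire volunteers and recovery does not depend on the region. Here we give a randomized $(1-\varepsilon)$-approximation for $B=\Omega(\varepsilon^{-2}\log(1/\varepsilon))$. For fixed $\varepsilon$, it runs in time polynomial in the numbers of volunteers and regions and in the longest mean time for a volunteer to recover or a region to recur.

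We also treat general two-state arms with bounded nonnegative rewards, polynomial mixing time under all actions, and one-step correlation bounded away from $-1$. For budgets of at least logarithmic size, we obtain a quasi-polynomial-time $(1-\varepsilon)$-approximation with inverse-polynomial additive error. Some budget condition is necessary, since the ratio $1-c/B$ is NP-hard to achieve for a constant $c>0$.

## 1 Introduction

Food rescue platforms depend on volunteers, and a volunteer who takes one rescue may be unavailable for many that follow. Tang, Raman, Fang and Shi (2025) capture this with Contextual Budget Bandit (CBB). Each of $N$ volunteers is a two-state arm, and each rescue comes from one of $K$ regions, called contexts. The platform gives each region a notification budget, subject to an average of $B$.

Tang et al. offer two approaches. Their COcc policy reads the budgets off a linear program, and they prove that its asymptotic approximation ratio is at most $5/6$. Their Branch and Bound and Mitosis algorithms search for the best budgets for a fixed index rule. The search space is exponential in $K$, and Mitosis did not finish within 12 hours on their 1,000-volunteer instance. This leaves open whether an efficient algorithm can approach the best policy.

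The difficulty is that the context is shared, so its randomness does not average out. Even in a large population, availability depends on the order of roughly the last $\tau$ arrivals, where $\tau$ is the recovery time. Dynamic programming is exponential in $N$, and enumerating histories is exponential in $\tau$. Moreover, few volunteers are notified at a time, so an error of $\varepsilon N$ can exceed the entire reward.

We make three contributions.

1. For food rescue dynamics and $B=\Omega(\varepsilon^{-2}\log(1/\varepsilon))$, the *Hindsight Pricing* algorithm finds budgets and a policy earning $(1-\varepsilon)\mathrm{OPT}$ in expectation (Theorem 1). For fixed $\varepsilon$, it is polynomial in $N$, $K$ and $\tau$, where $\tau$ also bounds each region's mean return time. All volunteers may differ, and $B/N$ may be arbitrarily small.
2. The *Phantom* algorithm allows every reward and transition to depend on the context (Theorem 2). It needs polynomial mixing time, correlations bounded away from $-1$, and a logarithmic budget. It achieves the same ratio, up to an inverse-polynomial additive error, in quasi-polynomial time.
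3. Even for food rescue dynamics, a randomized polynomial-time $(1-\varepsilon)$-approximation requires $B=\Omega(1/\varepsilon)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 3).

The benchmark includes every policy that COcc or Mitosis can return. These are complexity results with large exponents. We do not claim practical running times, and we do not treat the fairness variant of CBB.

## 2 Related Works

**Contextual restless bandits.** Without contexts, index policies are asymptotically optimal under regularity conditions (Weber and Weiss, 1990). Chen and Hou (2024) extend the index construction to a global context. Gurushankar (2026) proves asymptotic optimality for reusable servers when the number of arrivals per step also grows, which averages out the context. The closest result is by Brown and Zhang (2022), who obtain asymptotically optimal policies under a shared Markov signal. Their relaxation has a multiplier for every signal history, so its size is exponential in the horizon.

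**Reusable resources.** Dickerson et al. (2021) and Manshadi and Rodilitz (2022) give constant-factor guarantees in related matching and volunteer models. Papadimitriou et al. (2021) study approximation of the optimal online matching policy. To our knowledge, no earlier algorithm achieves ratio $1-\varepsilon$ for CBB within the running times above.

**Techniques.** Penalizing a planner who sees the future is classical (Rockafellar and Wets, 1991; Brown, Smith and Sun, 2010). Evaluating a bounded number of iterations by nested simulation comes from Chen and Goldberg (2018), Cetin, Chen and Goldberg (2025), and Zhang and Jaillet (2025). The last two allow correlated inputs and obtain additive error $\varepsilon T$ over $T$ steps, assuming sparse columns or bounded per-stage constants. In CBB one pull affects about $\tau$ later constraints, and we need relative error. Lemmas 3 and 4 overcome these two obstacles.

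Our second algorithm uses polynomial decision rules (Bampou and Kuhn, 2011), coalescing random maps (Propp and Wilson, 1996), and the fact that noise suppresses high-degree components (O'Donnell, 2014). Its new ingredient is that two-state arms tolerate the insertion of fictitious contexts. Both algorithms make real arms follow simulated ones, as in Hong et al. (2023).

## 3 Preliminary Background

A CBB has $N$ arms with states in $\{0,1\}$. At step $t$, a context $k_t\in[K]$ is drawn independently with known probabilities $f_k>0$ and is observed. The policy then idles ($a=0$) or pulls ($a=1$) each arm. Arm $i$ in state $s$ earns $r_i(s,a;k_t)\in[0,1]$. It moves to $s'$ with probability $P_i(s'\mid s,a;k_t)$, independently of the other arms.

**Definition 1 (Feasible policy).** A feasible policy commits to integers $B_k\ge0$ with $\sum_kf_kB_k\le B$, and pulls at most $B_{k_t}$ arms at step $t$. It may be randomized and history dependent.

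Let $\mathrm{Reward}(\pi)$ be the lower limit of the expected average reward per step. Let $\mathrm{OPT}$ be the supremum, over feasible policies, of the upper limit. Our results hold from any initial state. Throughout, $0<\varepsilon\le1/2$, and running times omit a factor polynomial in the bit length of the input.

Both algorithms choose fractional budgets in $\mathcal B=\{b\in[0,N]^K:\sum_kf_kb_k\le B\}$. They then commit to the feasible integer budgets
$$B_k=\lfloor(1-\varepsilon/2)b_k+\varepsilon B/2\rfloor.\tag{1}$$

**Lemma 1.** *If $X$ is a sum of independent Bernoulli variables with $\mathbb EX\le(1-\varepsilon)(b_k+2)$, then $\Pr[X\ge B_k]\le\zeta:=3e^{-\varepsilon^2B/4}$.*

*Proof.* For $s=\varepsilon/2$, we have $\mathbb Ee^{sX}\le e^{s(1+s)\mathbb EX}\le e^{s((1-\varepsilon/2)b_k+2)}$. Markov's inequality gives the bound $e^{s(3-\varepsilon B/2)}\le\zeta$. ∎

## 4 Approximating Contextual Budget Bandit

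### 4.1 The Hindsight Pricing Algorithm

**Definition 2 (Food rescue instance).** Call state 1 *active*.

- Pulling an active arm $i$ in context $k$ earns $r_{ik}$ and makes it inactive with probability $p_{ik}$. Nothing else earns reward.
- An idle active arm stays active.
- An inactive arm recovers with probability $q_i>0$, whatever the action and context.

The integer $\tau$ bounds every $1/q_i$ and $1/f_k$. Rewards are scaled so that $\max r_{ik}=1$.

This formalizes the volunteer dynamics of Tang et al., and includes their $5/6$ instance.

**Theorem 1.** *There is an absolute constant $c$ with the following property. Consider a food rescue instance with $B\ge c\,\varepsilon^{-2}\log(1/\varepsilon)$, and let $n=\max\{N,K,\tau,1/\varepsilon\}$. A randomized algorithm outputs a feasible policy $\pi$ with*
$$\mathbb E\,\mathrm{Reward}(\pi)\ge(1-\varepsilon)\mathrm{OPT}.$$
*The budgets, and each decision of $\pi$, take time $n^{O(1/\varepsilon^6)}$ to compute.*

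The algorithm works in blocks of $T=\lceil N\tau^2/\varepsilon\rceil$ steps. Write $\omega=(k_1,\dots,k_T)$, and let $\mathbb E_t$ denote expectation given $k_1,\dots,k_t$. For an array $u=(u_{it})$, put
$$L_{it}(u)=\sum_{s<t}(1-q_i)^{t-s-1}p_{ik_s}u_{is}.$$
If arm $i$ starts active and $u_{is}$ is its probability of being active and pulled at step $s$, then $L_{it}(u)$ is its probability of being inactive at step $t$.

**Definition 3 (Plan).** A plan for $b$ assigns to each $\omega$ a point of
$$\mathcal P(\omega,b)=\Big\{u\ge0:\ u_{it}+L_{it}(u)\le1,\ \ \sum_iu_{it}\le b_{k_t}\ \text{ for all }i,t\Big\}.$$
Its value is $R(u)=\mathbb E\sum_{i,t}r_{ik_t}u_{it}$. It is *online* if $u_{it}$ depends only on $k_1,\dots,k_t$. A randomized plan may also use independent coins. Let $V(b)$ be the best value of an online plan, and let $V^*=\max_{b\in\mathcal B}V(b)$.

**Reserve prices.** Fix $b$, put $C=2/\varepsilon^2$, and solve a static LP with inflated budgets:
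$$Z=\max\Big\{\sum_{i,k}f_kr_{ik}v_{ik}:\ 0\le v_{ik}\le1,\ \sum_kf_kp_{ik}v_{ik}\le q_i,\ \sum_iv_{ik}\le Cb_k\Big\}.\tag{2}$$
Duality gives nonnegative $\lambda_k,\theta_i,\sigma_{ik}$ with
$$r_{ik}\le\lambda_k+p_{ik}\theta_i+\sigma_{ik},\qquad Z=\sum_iq_i\theta_i+\sum_{i,k}f_k\sigma_{ik}+C\sum_kf_k\lambda_kb_k.\tag{3}$$
We may take $\lambda_k\le1$. We will see that a unit of budget in context $k$ can almost always earn the *reserve price* $\lambda_k$. It therefore suffices to optimize the net rewards $r'_{ik}=(r_{ik}-\lambda_k)_+$. Let $R'$ denote value under these rewards.

**Measuring anticipation.** For a plan $u$, let $y_{it}=\mathbb E_tu_{it}$ and define the linear map
$$(Au)_{it}=L_{it}(y)-L_{it}(u).$$
Online plans have $Au=0$. We measure $Au$ in the seminorm of
$$\langle g,h\rangle=\mathbb E\sum_{i,t}w_{ik_t}g_{it}h_{it},\qquad w_{ik}=q_i\theta_i+\sigma_{ik}.$$
The total weight is $W=T\sum_{i,k}f_kw_{ik}$. The key bound is $W\le4V(b)/\varepsilon^2$, which makes the number of iterations independent of the instance.

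> **Algorithm 1: Hindsight Pricing** (budgets $b$, with $J=\lceil\varepsilon^{-3}\rceil^2$)
>
> 1. For $j=1,\dots,J$, let $h^j=J^{-1/2}\sum_{j'<j}Au^{j'}$. Let $u^j$ approximately maximize $R'(u)-\langle h^j,Au\rangle$ over all plans. These plans are evaluated on demand by nested simulation.
> 2. At step $t$, estimate $\mathbb E_t\bar u_{it}$ for the average plan $\bar u$, and truncate it to the arm's availability.
> 3. Fill the unused budget using the solution of (2).
> 4. Round the result to actual pulls.

The vector $b$ is chosen by gradient ascent on the upper bounds that step 1 provides. Appendix A gives the details and the proof.

### 4.2 The Phantom Algorithm

We now allow arbitrary rewards in $[0,1]$ and context-dependent transitions in both states. Define the one-step correlation
$$\kappa_i(a,k)=P_i(1\mid1,a;k)-P_i(1\mid0,a;k).$$

**Definition 4 (Regular instance).** For $\tau\ge1$ and $0<\gamma\le1$, an instance is $(\tau,\gamma)$-regular if every arm satisfies
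$$\sum_kf_k\max_a|\kappa_i(a,k)|\le1-1/\tau\qquad\text{and}\qquad\min_{a,k}\kappa_i(a,k)\ge-1+\gamma.$$

The first condition makes an arm forget its state within about $\tau$ steps. The second excludes transitions that exchange the two states almost deterministically. Neither requires indexability.

**Theorem 2.** *There is an absolute constant $c$ with the following property. Let $0<\delta\le1/2$ and $n=\max\{N,K,\tau,1/\varepsilon,1/\delta\}$. For a $(\tau,\gamma)$-regular instance with $B\ge c\,\varepsilon^{-2}\log n$, a randomized algorithm outputs a feasible policy $\pi$ with*
$$\mathbb E\,\mathrm{Reward}(\pi)\ge(1-\varepsilon)\mathrm{OPT}-\delta.$$
*The algorithm, and each decision of $\pi$, take time $n^{O(d)}$, where*
$$d=O\Big(\frac{\log^2n}{\gamma^2\varepsilon}\,\log\frac{\log n}{\gamma\varepsilon}\Big).$$

Imagine feeding an optimal policy a few fictitious contexts among the real ones. A two-state arm's state is determined by a small number of past transitions, however long ago they occurred. These are unlikely to be fictitious, so little reward is lost. Averaging over the fictitious contexts makes the occupancy probabilities close to low-degree polynomials, and an LP can search over those.

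For this algorithm, set
$$T=\Big\lceil\frac{N\tau}{\delta}\Big\rceil,\quad\beta=\frac{\delta}{N^2T},\quad m=\Big\lceil\frac2\gamma\ln\frac T\beta\Big\rceil,\quad\eta=\frac{\varepsilon}{m+1},\quad d=\Big\lceil c'\frac{m^2}{\varepsilon}\ln\frac m\varepsilon\Big\rceil,$$
where $c'$ is a large constant. A block has $T$ slots. The policy independently declares each slot a *phantom* with probability $\eta$, and then sets $z_t=\bot$. Otherwise the slot is *real*, and $z_t$ is the next context. Phantom slots take no time, earn nothing and change no state.

Given $z$, valid occupancy probabilities $G_{it}(s,a)$ for arms started in state 1 satisfy
$$\begin{gathered}G\ge0,\qquad\sum_aG_{i1}(s,a)=\mathbf 1[s=1],\qquad\sum_{i,s}G_{it}(s,1)\le b_{z_t}\ \text{ if }z_t\ne\bot,\\ \sum_aG_{i,t+1}(s',a)=\sum_{s,a}G_{it}(s,a)P_i(s'\mid s,a;z_t).\end{gathered}\tag{4}$$
For any array $G$, let $\mathrm{Viol}$ be the sum of the amounts by which the constraints (4) fail. Define
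$$Q(G,b;z)=\sum_{i,t,s,a}G_{it}(s,a)\,r_i(s,a;z_t)-4NT\cdot\mathrm{Viol}.$$
A *degree-$d$ rule* writes each $G_{it}(s,a)$ as a linear combination of the monomials $\prod_{t'\in S}\mathbf 1[z_{t'}=\xi_{t'}]$. Here $S\subseteq[t]$, $|S|\le d$ and $\xi_{t'}\in[K]\cup\{\bot\}$. The coefficients lie in $[-2^d,2^d]$.

> **Algorithm 2: Phantom**
>
> 1. Sample $n^{O(d)}$ sequences $z$.
> 2. Maximize the sample mean of $Q$ over degree-$d$ rules $G$ and $b\in\mathcal B$. This is a linear program.
> 3. Commit to the budgets (1), and round $G$ to actual pulls.

Appendix B gives the rounding rule and the proof.

### 4.3 Small Budgets Are Hard

**Theorem 3.** *There is an absolute constant $c>0$ such that, for every integer $B\ge1$, it is NP-hard to find budgets under which some policy earns $(1-c/B)\mathrm{OPT}$. This holds for food rescue instances with rewards in $\{0,1\}$ and $\tau=O(K)$.*

*Proof.* We use the following result (Alimonti and Kann, 2000; Chlebík and Chlebíková, 2006). For some constant $\alpha\in(0,1)$, given a cubic graph on $K$ vertices and an integer $h$, it is NP-hard to distinguish minimum vertex cover size at most $h$ from size at least $h+\alpha K$.

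Make the vertices equally likely contexts. Put $D_k=B-1$ for the first $h$ contexts and $D_k=B$ for the others. Context $k$ gets $D_k$ filler arms, which have $p=0$ and $q=1$ and pay 1 only in that context. Each edge is an arm that pays 1 only at its endpoints, with $p=1$ and recovery probability $q=\alpha/(9K)$.

Given feasible budgets, let $S=\{k:B_k>D_k\}$ and $\Delta=\sum_k(D_k-B_k)_+$. Then $|S|\le h+\Delta$. A context outside $S$ earns at most $B_k$ per visit, and each edge earns at rate at most $q$. So every policy with these budgets earns at most
$$B-\frac{h+\Delta}{K}+q\cdot\#\{\text{edges meeting }S\}.\tag{5}$$

Suppose all covers have size at least $h+\alpha K$. Then $S$ meets at most $(3/2-\alpha)K+3\Delta$ edges. Since $3q\le1/K$, the bound (5) is at most $B-h/K+qK(3/2-\alpha)$.

Suppose instead that there is a cover of size $h$. Pull all fillers of the current context, and at cover vertices also pull a random incident edge. The mean time between rewards of an edge is at most $1/q+3K$. Hence
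$$\mathrm{OPT}\ge B-h/K+\tfrac32qK(1-3Kq)=B-h/K+qK(3/2-\alpha/2).$$

The gap is $\alpha^2/18$, and $\mathrm{OPT}\le B$. For $c<\alpha^2/18$, evaluating (5) at the returned budgets distinguishes the two cases. ∎

## References

- P. Alimonti and V. Kann (2000). Some APX-completeness results for cubic graphs. *Theoret. Comput. Sci.* 237.
- D. Bampou and D. Kuhn (2011). Scenario-free stochastic programming with polynomial decision rules. *CDC*.
- D. Brown, J. Smith and P. Sun (2010). Information relaxations and duality in stochastic dynamic programs. *Oper. Res.* 58.
- D. Brown and J. Zhang (2022). Dynamic programs with shared resources and signals. *Oper. Res.* 70.
- S. Cetin, Y. Chen and D. Goldberg (2025). Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458.
- X. Chen and I-H. Hou (2024). Contextual restless multi-armed bandits with application to demand response decision-making. arXiv:2403.15640.
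- Y. Chen and D. Goldberg (2018). Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227.
- M. Chlebík and J. Chlebíková (2006). Complexity of approximating bounded variants of optimization problems. *Theoret. Comput. Sci.* 354.
- J. Dickerson, K. Sankararaman, A. Srinivasan and P. Xu (2021). Allocation problems in ride-sharing platforms. *ACM Trans. Econ. Comput.* 9.
- K. Gurushankar (2026). LAG: A mean-field optimal policy for online assignment with reusable resources. arXiv:2610.19038.
- Y. Hong, Q. Xie, Y. Chen and W. Wang (2023). Restless bandits with average reward: Breaking the uniform global attractor assumption. *NeurIPS*.
- V. Manshadi and S. Rodilitz (2022). Online policies for efficient volunteer crowdsourcing. *Manag. Sci.* 68.
- R. O'Donnell (2014). *Analysis of Boolean Functions*. Cambridge University Press.
- C. Papadimitriou, T. Pollner, A. Saberi and D. Wajc (2021). Online stochastic max-weight bipartite matching: Beyond prophet inequalities. *EC*.
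- J. Propp and D. Wilson (1996). Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Struct. Algorithms* 9.
- R. T. Rockafellar and R. Wets (1991). Scenarios and policy aggregation in optimization under uncertainty. *Math. Oper. Res.* 16.
- A. Tang, N. Raman, F. Fang and Z. R. Shi (2025). Contextual Budget Bandit for food rescue volunteer engagement. arXiv:2509.10777.
- R. Weber and G. Weiss (1990). On an index policy for restless bandits. *J. Appl. Probab.* 27.
- J. Zhang and P. Jaillet (2025). Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. arXiv:2506.15392.
- M. Zinkevich (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

## Appendix A: Proof of Theorem 1

**Outline.** We first reduce policies to plans, and rewards to net rewards. We then show that a plan with small $\|Au\|$ can be made online at little cost, and that step 1 finds a good such plan. Finally we optimize the budgets. It suffices to prove ratio $1-O(\varepsilon)$ and rescale $\varepsilon$.

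### A.1 Plans and Policies

**Lemma 2.**

*(a) If $B\ge1$, then $V^*\ge T\cdot\mathrm{OPT}\ge T/(2\tau)$. In particular, $1\le N\tau\le2\varepsilon V^*$.*

*(b) A randomized online plan $u$ for $b\in\mathcal B$ yields a feasible policy with reward at least $[(1-\varepsilon)(1-\zeta)R(u)-N\tau]/T$.*

*Proof.* (a) Take a feasible policy, with $B_k\le N$ without loss of generality, and any window of $T$ steps. Condition on the window's contexts. Let $u_{it}$ be the probability that arm $i$ is active and pulled at step $t$, and let $I_{it}$ be the probability that it is inactive. Then $I_{i,t+1}=(1-q_i)I_{it}+p_{ik_t}u_{it}$, so $I_{it}\ge L_{it}(u)$. Since $u_{it}+I_{it}\le1$, the array $u$ is an online plan, and the window earns at most $V^*$.

For the second inequality, choose $i,k$ with $r_{ik}=1$ and pull only arm $i$, only in context $k$. The mean time between rewards is at most $2\tau$.

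(b) In each block, give every arm a simulated *shadow* that starts active. Pull an active shadow with probability $(1-\varepsilon)u_{it}/(1-(1-\varepsilon)L_{it}(u))$. Given $\omega$ and the plan's coins, the shadows are independent. By induction, shadow $i$ is pulled at step $t$ with probability $(1-\varepsilon)u_{it}$.

Use the budgets (1). If at most $B_{k_t}$ shadows are pulled, pull their real arms. Otherwise pull nothing. By Lemma 1 applied to the other shadows, a given pull is cancelled with conditional probability at most $\zeta$.

A shadow copies its arm's transition when both are inactive, or when both are active and pulled. Otherwise it uses its own coin. Once the real arm has been active in the block, it is active whenever its shadow is. The wait for this costs at most $\tau$ per arm in expectation. ∎

### A.2 Reserve Prices

Fix $b$ and the multipliers in (3). Put $\Lambda(b')=T\sum_kf_k\lambda_kb'_k$.

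**Lemma 3.**

*(a) $W\le4V(b)/\varepsilon^2$.*

*(b) Every plan $u$ for any $b'$ satisfies $R(u)\le\Lambda(b')+R'(u)$.*

*(c) A randomized online plan $u$ for $b$ can be converted, with polynomial work per step, into one of value at least $(1-\varepsilon)(\Lambda(b)+R'(u))$.*

*Proof.* Let $v$ solve (2), and write $\tilde v_{it}=v_{ik_t}$. The constraints of (2) give $\mathbb EL_{it}(\tilde v)\le1$. Define
$$o_{it}=C^{-1}\tilde v_{it}\,\mathbf 1[L_{it}(\tilde v)\le1/\varepsilon].$$
The indicator is independent of $k_t$ and equals 1 with probability at least $1-\varepsilon$.

Clearly $\sum_io_{it}\le b_{k_t}$. We also have $o_{it}+L_{it}(o)\le(1+1/\varepsilon)/C\le\varepsilon$. This is immediate when the indicator is 1. Otherwise it follows by induction from $L_{it}(o)\le L_{i,t-1}(o)+o_{i,t-1}$.

(a) The online plan $o$ has value at least $(1-\varepsilon)TZ/C$. By (3), $W\le TZ\le2CV(b)$.

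(b) Use $r_{ik}\le\lambda_k+r'_{ik}$ and the budget constraint.

(c) Set $u_{it}=0$ whenever $r_{ik_t}<\lambda_{k_t}$. This preserves feasibility and $R'(u)$. Choose $\phi_t\in[0,1]$ with $(1-\varepsilon)\sum_iu_{it}=(1-\phi_t)b_{k_t}$. Then $(1-\varepsilon)u_{it}+\phi_to_{it}$ is an online plan for $b$.

By complementary slackness, $v_{ik}>0$ implies $r_{ik}\ge\lambda_k$. The new plan's reward at step $t$ is therefore at least
$$(1-\varepsilon)\sum_ir'_{ik_t}u_{it}+\lambda_{k_t}\Big[(1-\phi_t)b_{k_t}+\phi_t\sum_io_{it}\Big].$$
The bracket is at least $\sum_io_{it}$. Complementary slackness also gives $\sum_iv_{ik}=Cb_k$ whenever $\lambda_k>0$. So the second term has expectation at least $(1-\varepsilon)\sum_kf_k\lambda_kb_k$. Sum over $t$. ∎

### A.3 Making a Plan Online

**Lemma 4.** *Let $u$ be any plan for $b$, and let $y_{it}=\mathbb E_tu_{it}$.*

*(a) $\|Au\|^2\le3W$.*

*(b) The recursion $x_{it}=\min\{y_{it},1-L_{it}(x)\}$ defines an online plan for $b$ with*
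$$R'(x)\ge R'(u)-23\sqrt W\,\|Au\|-2N\tau.$$

*Proof.* Consider one arm, drop its index, and write $e=Au$.

(a) Fix $t$ and put $a_s=(1-q)^{t-s-1}p_{k_s}u_s$ for $s<t$. Then $\sum_sa_s=L_t(u)\le1$ and $L_t(y)=\sum_s\mathbb E_sa_s$. By the tower property,
$$\mathbb EL_t(y)^2\le2\,\mathbb E\sum_s(\mathbb E_sa_s)\sum_{s'\ge s}a_{s'}\le2.$$
Now $e_t^2\le L_t(y)^2+1$, and $L_t(y)$ is independent of $k_t$. Hence $\mathbb E[w_{k_t}e_t^2]\le3\,\mathbb Ew_{k_t}$. Sum over arms and steps.

(b) Since $L_{t+1}(x)\le L_t(x)+x_t\le1$, we have $0\le x\le y$. The array $y$ respects the budgets, so $x$ is an online plan. Put $\Delta=y-x$. Because $R'(y)=R'(u)$, the loss is $R'(\Delta)$. We bound it using $r'_k\le p_k\theta+\sigma_k$.

Let $\mu_t=\mathbb E_te_t$. Applying $\mathbb E_t$ to $u_t+L_t(u)\le1$ gives $y_t+L_t(y)\le1+\mu_t$. When $\Delta_t>0$ we have $x_t+L_t(x)=1$. Thus
$$\Delta_t>0\quad\Longrightarrow\quad\Delta_t+L_t(\Delta)\le\mu_t.\tag{6}$$
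In particular, $\mathbb E[\sigma_{k_t}\Delta_t]\le\mathbb E[w_{k_t}|e_t|]$. By Cauchy–Schwarz, the $\sigma$-terms over all arms and steps total at most $\sqrt W\|Au\|$.

For the $\theta$-terms, split time into consecutive intervals of length $\ell=\lceil1/(4q)\rceil$. Note that $(\ell-1)q\le1/4$. For an interval $I$, let $I^+$ be the $\ell$ steps beginning at the last step of $I$. The sets $I^+$ are disjoint. Intervals with $I^+\not\subseteq[T]$ cover at most $2\tau$ steps, and we give up their net reward, at most $2\tau$ per arm.

In any other interval, apply (6) at the last step with $\Delta_t>0$, if there is one. Since $(1-q)^{\ell-1}\ge3/4$,
$$\sum_{t\in I}p_{k_t}\Delta_t\le\tfrac43\max_{t\in I}|\mu_t|.$$

Next, $e_{t+1}=(1-q)e_t+p_{k_t}(y_t-u_t)$, and the last term has zero mean under $\mathbb E_t$. So $\mathbb E_te_{t'}=(1-q)^{t'-t}\mu_t$ for $t'\ge t$. For $t\in I$ and $t'\in I^+$ we have $t'-t\le2(\ell-1)$, and this factor is at least $1/2$. Doob's $L^2$ inequality for the martingale $t\mapsto\mathbb E_te_{t'}$ gives
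$$\mathbb E\max_{t\in I}|\mu_t|\le4(\mathbb Ee_{t'}^2)^{1/2}.$$
Averaging over $t'\in I^+$ and using $1/\ell\le4q$,
$$\theta\,\mathbb E\sum_{t\in I}p_{k_t}\Delta_t\le\tfrac{64}{3}\sum_{t'\in I^+}q\theta\,(\mathbb Ee_{t'}^2)^{1/2}.$$
Sum over intervals and arms. Since $q\theta\le w_k$ for every $k$, Cauchy–Schwarz bounds the total by $\frac{64}3\sqrt W\|Au\|$. ∎

### A.4 Solving for Fixed Budgets

**Lemma 5.** *For each $b\in\mathcal B$ there are a randomized online plan for $b$ and a random concave function $F$ on $\mathcal B$ such that:*

1. *$\mathbb EF(b')\ge V(b')$ for every $b'\in\mathcal B$.*
2. *The plan has value at least $(1-\varepsilon)\mathbb EF(b)-O(\varepsilon)V^*$.*
3. *In time $n^{O(J)}$ one can compute a step of the plan, or sample $F$ together with a supergradient at $b$ of norm $n^{O(1)}$.*

*Proof.* We first make step 1 of Algorithm 1 precise. For every plan $u$, exchanging sums gives
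$$R'(u)-\langle h^j,Au\rangle=\mathbb E[c^j(\omega)\cdot u(\omega)],$$
where
$$c^j_{is}=r'_{ik_s}+p_{ik_s}(H_{is}-\mathbb E_sH_{is}),\qquad H_{is}=\sum_{t>s}(1-q_i)^{t-s-1}w_{ik_t}h^j_{it}.$$
The procedure $\mathrm{Plan}(j,\omega)$ computes an unbiased estimate $\hat c$ of $c^j(\omega)$ with $\mathbb E\|\hat c-c^j(\omega)\|_1\le1$. It returns a maximizer of $\hat c\cdot u$ over $\mathcal P(\omega,b)$. Define $u^j(\omega)$ as its mean output. By convexity, $u^j$ is a plan.

**Sampling.** To sample $(Au^{j'})(\omega)$ without bias, call $\mathrm{Plan}(j',\omega)$ once. Then call it once more for each $s$, with the contexts after $s$ redrawn, to sample $\mathbb E_su^{j'}_{is}$. Doing this for all $j'<j$ gives an unbiased sample of $H$. Repeating on redrawn sequences gives one of each $\mathbb E_sH_{is}$.

So a sample of $c^j(\omega)$ costs at most $J(T+1)^2$ calls at lower levels. Its entries are bounded by $n^{O(1)}$, because $w_{ik}\le\tau Z\le\tau N$. Averaging $n^{O(1)}$ independent samples gives the required $\hat c$. The recursion has depth $J$, so it takes time $n^{O(J)}$.

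**The upper bound.** Draw $\omega$, a uniform $j\in[J]$, and the corresponding $\hat c$. Set
$$F(b')=\Lambda(b')+\max_{u\in\mathcal P(\omega,b')}\hat c\cdot u.$$
This function is concave, and an optimal dual solution at $b$ gives a supergradient. All constraint coefficients are nonnegative, so the budget multipliers may be capped at $\|\hat c\|_\infty$. This gives the norm bound.

An optimal online plan $u^*$ for $b'$ has $Au^*=0$. By unbiasedness and Lemma 3(b),
$$\mathbb EF(b')\ge\Lambda(b')+R'(u^*)\ge V(b').$$

**The plan.** Let $\bar u=J^{-1}\sum_ju^j$. Expanding $\|\sum_jAu^j\|^2$ and using Lemma 4(a) gives
$$\frac1J\sum_j\langle h^j,Au^j\rangle\ge\frac{\sqrt J}2\|A\bar u\|^2-\frac{3W}{2\sqrt J}.$$
Replacing $\hat c$ by $c^j$ in the value of the maximizer costs at most 1 in expectation. Therefore
$$\mathbb EF(b)\le\Lambda(b)+R'(\bar u)-\frac{\sqrt J}2\|A\bar u\|^2+\frac{3W}{2\sqrt J}+1.$$
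Let $x$ be the online plan obtained from $\bar u$ by Lemma 4(b). For every real $\xi$, we have $23\sqrt W\xi-\frac{\sqrt J}2\xi^2\le529W/(2\sqrt J)$. Hence
$$\Lambda(b)+R'(x)\ge\mathbb EF(b)-\frac{266W}{\sqrt J}-2N\tau-1\ge\mathbb EF(b)-O(\varepsilon)V^*.$$
The last step uses Lemmas 2(a) and 3(a) and $\sqrt J\ge\varepsilon^{-3}$.

It remains to estimate $y_{it}=\mathbb E_t\bar u_{it}$ online. At step $t$, average the step-$t$ outputs of $N^2T^4$ calls to Plan, each with a uniform $j$ and a fresh continuation of the observed contexts. The result $\hat y$ respects the budgets, and $\mathbb E|\hat y_{it}-y_{it}|\le1/(NT^2)$. Truncate it as in Lemma 4(b) to obtain a randomized online plan $\hat x$.

The update $(L,y)\mapsto(1-q)L+p\min\{y,1-L\}$ is 1-Lipschitz in each argument. By induction, $|\hat x_{it}-x_{it}|\le\sum_{s\le t}|\hat y_{is}-y_{is}|$. Thus $R'(\hat x)\ge R'(x)-1$. Applying Lemma 3(c) to $\hat x$ gives the required plan. ∎

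### A.5 Choosing the Budgets

We use the regret bound for projected gradient ascent (Zinkevich, 2003). Suppose a compact convex set has diameter at most $D$, and concave functions $F_1,\dots,F_M$ supply supergradients of norm at most $\Gamma$ at the iterates. With step size $D/(\Gamma\sqrt M)$, the iterates $b^l$ satisfy, for every $b^*$ in the set,
$$\sum_lF_l(b^l)\ge\sum_lF_l(b^*)-D\Gamma\sqrt M.$$

Run this method on $\mathcal B$, drawing $F_l$ afresh from Lemma 5 at $b^l$. Both $D$ and $\Gamma$ are $n^{O(1)}$, so $M=n^{O(1)}$ rounds make the average regret at most 1. This remains true if the iterates are rounded down to a fine inverse-polynomial grid, which controls their bit length.

Take $b^*$ with $V(b^*)=V^*$. Part 1 of Lemma 5 gives
$$\frac1M\sum_l\mathbb EF_l(b^l)\ge V^*-1.$$
Output $b^l$ and its plan for a uniformly random $l$. By part 2, the plan has expected value at least $(1-O(\varepsilon))V^*$. The budget assumption gives $\zeta\le\varepsilon$. Lemma 2 now yields a feasible policy with expected reward at least $(1-O(\varepsilon))\mathrm{OPT}$. ∎

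## Appendix B: Proof of Theorem 2

**Outline.** We show that some degree-$d$ rule has nearly optimal $\mathbb EQ$, that every rule can be rounded to a policy, and that sampling finds a good rule.

We represent a transition by the random map $\varphi(s)=\mathbf 1[U<P_i(1\mid s,a;k)]$, where $U$ is uniform on $[0,1]$ and is drawn after the action is chosen. The map is constant with probability $1-|\kappa_i(a,k)|$. Otherwise it is the identity if $\kappa_i(a,k)>0$, and the swap if $\kappa_i(a,k)<0$. Under any policy, regularity gives two facts.

- **(F1)** Given the past, the next step's map is constant with probability at least $1/\tau$.
- **(F2)** Given the past, the context and the action, a map that is not the identity is constant with probability at least $\gamma$.

### B.1 A Good Low-Degree Rule Exists

**Lemma 6.** *Some degree-$d$ rule and some $b\in\mathcal B$ have $\mathbb EQ\ge(1-\varepsilon)T\cdot\mathrm{OPT}-O(\delta T)$.*

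*Proof.* Choose a feasible policy and a window of $T$ steps in which it earns at least $T(\mathrm{OPT}-\delta)$ in expectation. Call this the *reference run*. Denote its budgets by $b\in\mathcal B$, its contexts by $\omega_t$, and its actions and maps by $a_{it}$ and $\varphi_{it}$.

Independently of the run, give each slot a label $\chi_t$, which is phantom with probability $\eta$ and real otherwise. Put $z_t=\omega_t$ in real slots and $z_t=\bot$ in phantom slots. Then $z$ has the distribution used by Algorithm 2.

Give each arm a *copy* that starts in state 1. In a real slot, the copy takes action $a_{it}$ and applies $\varphi_{it}$. In a phantom slot, it takes action 0 and keeps its state. Let $g_{it}(s,a)$ be the probability, given $z$, that copy $i$ is in state $s$ and takes action $a$ in slot $t$. It depends only on $z_1,\dots,z_t$. It satisfies (4), because the maps have the correct conditional laws and the reference run respects $b$.

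Call a slot *effective* for arm $i$ if $\varphi_{it}$ is not the identity. Let $E_{it}$ be the last $m$ effective slots before $t$, or all of them if there are fewer. Let $\mathrm{Bad}_i$ be the event that some $m$ consecutive effective slots include no real slot with a constant map. By (F2), each successive effective slot is real and constant with conditional probability at least $\gamma/2$. Hence
$$\Pr[\mathrm{Bad}_i]\le T(1-\gamma/2)^m\le\beta.$$

**Reward.** The event that $E_{it}$ contains a constant map is determined by the reference run. It fails only if $\mathrm{Bad}_i$ occurs or no constant map precedes $t$. By (F1), it fails with probability at most $\beta+(1-1/\tau)^{t-1}$.

On this event, the copy and the reference arm agree in slot $t$ whenever all slots of $E_{it}\cup\{t\}$ are real. Given the entire reference run, those slots are all real with probability at least $1-(m+1)\eta=1-\varepsilon$. Since rewards lie in $[0,1]$, the copies earn in expectation at least
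$$(1-\varepsilon)T(\mathrm{OPT}-\delta)-N\tau-NT\beta\ge(1-\varepsilon)T\cdot\mathrm{OPT}-O(\delta T).\tag{7}$$

**Degree.** Fix $i,t,s,a$. Modify the copy so that it applies only the maps in the real slots of $E_{it}$. Outside $\mathrm{Bad}_i$, this does not change its state in slot $t$. Let $\Psi(\omega,\chi)\in[0,1]$ be the conditional probability that the modified copy is at $(s,a)$ in slot $t$. Put $g'=\mathbb E[\Psi\mid z]$. Then $g'$ depends only on $z_1,\dots,z_t$, and
$$\mathbb E|g'-g_{it}(s,a)|\le\beta.$$
Given the reference run, the modified copy reads at most $m+1$ labels. The labels are independent of the run, so $\Psi$ is a polynomial of degree at most $m+1$ in the labels for each $\omega$.

The $L^2$ space of one pair $(\omega_t,\chi_t)$ is the orthogonal sum of three subspaces:

- the constants;
- the space $\mathcal U$ of mean-zero functions of $\omega_t$;
- the space $\mathcal U'$ of functions with zero mean over $\chi_t$ for every $\omega_t$.

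Taking tensor products gives an orthogonal expansion $\Psi=\sum_{I\subseteq S}\Psi_{S,I}$. The term $\Psi_{S,I}$ has factors in $\mathcal U'$ on $I$, factors in $\mathcal U$ on $S\setminus I$, and constant factors elsewhere. By the degree bound, it vanishes when $|I|>m+1$.

Conditioning on $z$ acts slot by slot. In each slot it is a contraction that preserves constants and means. It sends $\psi\in\mathcal U$ to $\psi\cdot\mathbf 1[\text{real}]$, whose norm is $\sqrt{1-\eta}\,\|\psi\|_2$. Therefore $g'_S=\sum_I\mathbb E[\Psi_{S,I}\mid z]$ depends only on the coordinates in $S$ and has zero mean in each of them. These are the orthogonal Efron–Stein components of $g'$. Cauchy–Schwarz over the at most $(|S|+1)^{m+1}$ relevant sets $I$ gives
$$\|g'_S\|_2^2\le(|S|+1)^{m+1}(1-\eta)^{|S|-m-1}\sum_I\|\Psi_{S,I}\|_2^2.$$

For $|S|>d$, the prefactor is at most $\beta^2$, by the choice of $d$ and because $2\ln(1/\beta)\le m$. Since $\|\Psi\|_2\le1$, the truncation
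$$G_{it}(s,a)=\sum_{|S|\le d}g'_S$$
is within $\beta$ of $g'$ in $L^2$. Inclusion–exclusion gives $|g'_S|\le2^{|S|}$, so $G$ is a degree-$d$ rule.

Each of the $4NT$ entries of $G$ is within $2\beta$ of the corresponding entry of $g$ in $L^1$. The function Viol vanishes at $g$ and is 4-Lipschitz in each entry. So replacing $g$ by $G$ lowers $\mathbb EQ$ by at most $O(N^2T^2\beta)=O(\delta T)$. Together with (7), this proves the lemma. ∎

### B.2 Rounding a Rule

**Lemma 7.** *Every degree-$d$ rule $G$ and every $b\in\mathcal B$ yield a feasible policy with reward at least $(1-\varepsilon)\mathbb EQ/T-NT\zeta-N\tau/T$.*

*Proof.* In each block, give every arm a shadow that starts in state 1. A shadow in state $s$ chooses action $a$ with probability proportional to $G^+_{it}(s,a)$, the positive part of $G_{it}(s,a)$. It idles if both weights vanish.

Enroll each arm for the block independently with probability $1-\varepsilon$. Enrolled arms take their shadows' actions, and the others idle. If this would exceed a budget in (1), *abort* by idling all arms for the rest of the block.

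While an arm follows its shadow, the two use the same map $\varphi$. The policy arranges this by sampling $\varphi$ from its conditional law given the arm's observed transition. At other times the shadow draws its own maps. By (F1), an enrolled arm and its shadow merge within $\tau$ real slots in expectation, unless the block aborts or ends first. Different starting states therefore cost at most $N\tau$ per block.

Fix $z$. The shadows are independent, and we write $\tilde g$ for their occupancy probabilities. For one arm, let $\mathrm{err}_t=\|\tilde g_t-G_t\|_1$, with $\mathrm{err}_0=0$. Let $\mathrm{neg}_t$ be the total negative part of $G_t$. Let $\mathrm{res}_t$ be the total violation of the equations in (4) that determine the state marginals in slot $t$.

Because actions are chosen proportionally, $\|\tilde g_t-G_t^+\|_1$ equals the $\ell_1$ distance between the state marginals of these two arrays. Transition kernels are $\ell_1$ contractions, so this distance is at most $\mathrm{err}_{t-1}+\mathrm{res}_t+\mathrm{neg}_t$. Thus
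$$\mathrm{err}_t\le\mathrm{err}_{t-1}+\mathrm{res}_t+2\,\mathrm{neg}_t.$$
Summing over arms, the shadows earn at least $\sum Gr-2T\cdot\mathrm{Viol}$, where $\sum Gr$ is the reward term of $Q$. Their expected number of pulls in a real slot is at most $b_{z_t}+2\,\mathrm{Viol}$.

If $\mathrm{Viol}\le1$, Lemma 1 bounds the abort probability by $T\zeta$. In all cases it is therefore at most $T\zeta+\mathrm{Viol}$. An abort costs at most $NT$. The expected reward of a block is at least
$$\mathbb E\Big[(1-\varepsilon)\Big(\sum Gr-2T\cdot\mathrm{Viol}\Big)-NT\cdot\mathrm{Viol}\Big]-NT^2\zeta-N\tau\ \ge\ (1-\varepsilon)\mathbb EQ-NT^2\zeta-N\tau.$$
A block lasts at most $T$ real steps, and rewards are nonnegative. The claim follows. ∎

### B.3 Finding a Rule

A pair $(G,b)$ has $n^{O(d)}$ parameters, each of magnitude at most $n^{O(d)}$. For every $z$, the function $Q$ is bounded by $n^{O(d)}$ and is $n^{O(d)}$-Lipschitz in these parameters. Apply Hoeffding's inequality and a union bound over a fine grid. With $n^{O(d)}$ samples, the sample mean is uniformly within $\delta T$ of $\mathbb EQ$, with probability at least $1-\delta/N$.

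Since $Q$ is a linear function minus absolute values and positive parts of affine functions, maximizing the sample mean is an LP of size $n^{O(d)}$. When the sample is accurate, Lemma 6 shows that its solution has
$$\mathbb EQ\ge(1-\varepsilon)T\cdot\mathrm{OPT}-O(\delta T).$$
An inaccurate sample costs at most $\delta$ in expectation, because $\mathrm{OPT}\le N$.

The budget assumption gives $NT\zeta\le\delta$, and the choice of $T$ gives $N\tau/T\le\delta$. By Lemma 7, the expected reward is at least $(1-\varepsilon)^2\mathrm{OPT}-O(\delta)$. Rescaling $\varepsilon$ and $\delta$ by constants proves Theorem 2. ∎
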